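# Divergence from the Minimizer and the 4/7 Learning Rate Threshold for SGD with Momentum and Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence diagnostics for stochastic gradient descent with momentum assume that the iterates settle near the minimizer. We determine, for Gaussian gradient noise and momentum $\beta$ close to one, the learning rate $\gamma$ at which this fails on $\mu$-strongly convex, $L$-smooth losses. Suppose that $\gamma L$ exceeds $(1-\beta)^{4/7}$ by a polylogarithmic factor and that $\gamma\mu\le(1-\beta)^{4/7}$. Then for every nonzero, nonincreasing schedule of noise levels there is a one-dimensional loss on which the method, started at the minimizer, diverges exponentially with probability at least $0.9$. The exponent $4/7$ is sharp. Below the threshold, and when $(1-\beta)^2\le\gamma\mu$, a run started near the noise floor obeys the usual bias–variance bound over a finite horizon. The margin needed is polynomial in the dimension, in $\log\frac1{1-\beta}$, and in the normalized horizon and initial error. As an application, we find the worst-case complexity of the method over all constant tunings and all nonincreasing Gaussian noise schedules. At fixed dimension, accuracy and confidence it is $(L/\mu)^{7/10}$ up to logarithms.

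## I. Introduction

Let $\theta_\star$ minimize an expected loss $f(\theta)=\mathbb E[\ell(\theta,\xi)]$ over $\mathbb R^p$. Given $\theta_0$ and $\theta_1$, stochastic gradient descent with momentum (SGDM) computes
$$\theta_{n+1}=\theta_n-\gamma\nabla\ell(\theta_n,\xi_n)+\beta(\theta_n-\theta_{n-1}),\qquad n\ge1,\tag{1}$$
with learning rate $\gamma>0$ and momentum $\beta\in[0,1)$ [1]. Throughout, $\varepsilon=1-\beta$.

With constant parameters, a run is usually described in two phases. The transient phase removes the initial error. In the stationary phase the loss fluctuates at a noise floor proportional to $\gamma/\varepsilon$. Chee and Li [2] built a diagnostic for the passage between the two. Their analysis assumes that the stationary phase exists, and they note that an available linear rate severely restricts the momentum. Their algorithm lowers $\beta$ near stationarity, on the grounds that momentum mainly helps before then.

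This raises two questions. For which $\gamma$ and $\beta$ is there a stationary phase to detect? How much can momentum gain near the noise floor?

For quadratic losses the first answer is $\gamma L<2(1+\beta)$. For general smooth convex losses, the standard global analysis needs $\gamma L=O(\varepsilon)$ [3]. We show that under Gaussian noise, on the time scale $1/\varepsilon$ of the transient phase, the boundary is at $\gamma L\approx\varepsilon^{4/7}$.

### A. Related work

Diagnostics for constant learning rates are studied in [2], [4], [5], [6]. They concern how to recognize the stationary phase once it is known or assumed to exist.

Without noise, (1) can cycle on a smooth strongly convex loss [7]. Goujaud, Taylor and Dieuleveut [8] used cycles to show that no constant tuning improves the order $\kappa=L/\mu$ of the worst-case complexity. This has been extended to one dimension [9], the optimal constant has been found [10], and the obstruction has been transferred to Langevin samplers [11].

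These are the closest negative results. The cycles of [8] need a suitable starting point and tolerate perturbations that are small relative to the cycle. They do not decide what happens when the noise is large relative to the initial error. Our run starts with no error at all.

On the positive side, a modified Verlet energy gives an $O(\kappa^{3/4})$ halving time when the Hessian is Lipschitz and the tuning may depend on that constant and on the initial error [12]. Randomized parameter schedules are studied in [13]. We keep both parameters constant and assume only a Lipschitz gradient.

Several ideas in the proofs come from elsewhere. Modified energies are standard in geometric integration [14]. The half power gained in Lemma 9 is a discrete analogue of velocity averaging [15]. The second half of the proof of Proposition 1 is a discrete Bismut-type formula [16]. Fisher information was used to force instability in [17]. The growth mechanism is a form of Taylor dispersion [18], built on a piecewise linear map of the type studied in [19]. Oscillating potentials also give lower bounds for samplers in [20].

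### B. Our contributions

Section II bounds the Fisher information of the iterates, which drives both sides of the threshold. Section III contains the main result: divergence from the minimizer above the threshold, for every nonzero, nonincreasing Gaussian noise schedule. Section IV proves a finite-horizon converse for $\varepsilon^2\le\gamma\mu$. It holds in any dimension and allows bounded sampling noise on top of the Gaussian noise. Section V deduces that $7/10$ is the exact condition-number exponent for nonincreasing Gaussian noise schedules in fixed dimension. The proofs follow the references.

## II. Distribution of the iterates

The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

**Assumption 1.** The loss $f$ is $\mu$-strongly convex and $\nabla f$ is $L$-Lipschitz. We write $f_\star=f(\theta_\star)$.

**Assumption 2.** The stochastic gradient is
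$$\nabla\ell(\theta,\xi_n)=\nabla f(\theta)+e_n(\theta)-\sigma_nw_n .$$
The levels $\sigma_n\ge0$ are deterministic and $w_n\sim N(0,I_p)$. Each $e_n$ is an $L$-Lipschitz random field with mean zero and $|e_n|\le\sigma_n\sqrt p$. All the $w_n$ and $e_n$ are independent. The noise is called *Gaussian* if $e_n=0$.

After rescaling, (1) becomes a chain $z_n=(x_n,v_n)$ of the form
$$x_{n+1}=x_n+hv_n,\qquad v_{n+1}=\beta v_n-h\,g_{n+1}(x_{n+1})+\bar\sigma_{n+1}\sqrt\varepsilon\,w_{n+1}.\tag{2}$$
The $g_n$ are 2-Lipschitz random fields with $|g_n(0)|\le\sqrt p$, independent of each other and of the $w_n$. We will always have $\varepsilon\le h^2$, with $h$ below a small absolute constant. A *block* consists of $N=\lfloor1/(4h)\rfloor$ steps.

If $\mathbb P(\Omega,\,Z\in dz)=\nu(z)\,dz$, we write $I(Z;\Omega)=\int|\nabla\nu|^2/\nu$ for the Fisher information of $Z$ on the event $\Omega$.

**Proposition 1.** *Let $R\ge\max\{p,\log(1/\varepsilon)\}$ and $\bar\sigma_n\in[1/2,1]$. Let $\mathcal D\subset\{|z|\le\varepsilon^{-2}\}$ contain the deterministic starting point of (2). Define*
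$$\Omega_j=\{z_{iN}\in\mathcal D\text{ for all }i\le j\},\qquad I_j=I(z_{jN};\Omega_{j-1}).$$
*If $JN\le2R/\varepsilon$, then $\sum_{j=2}^JI_j\le CpRh/\varepsilon$.*

*Remarks.* There are about $h/\varepsilon$ blocks in $1/\varepsilon$ steps, so the average of $I_j$ over that time is $O(pR)$. While the run stays bounded, its law is therefore smooth on a scale much longer than one step. Convexity is not needed here.

## III. Divergence with high momentum

**Theorem 2.** *There is an absolute constant $C$ with the following property. Suppose that*
$$\varepsilon\le1/C,\qquad\gamma\mu\le\varepsilon^{4/7},\qquad\gamma L\ge\varepsilon^{4/7}\log^C(1/\varepsilon).$$
*Let $\sigma_1\ge\sigma_2\ge\dots\ge0$ with $\sigma_1>0$. Then there is a loss $f:\mathbb R\to\mathbb R$ satisfying Assumption 1 on which SGDM with Gaussian noise, started at $\theta_0=\theta_1=\theta_\star$, satisfies*
$$\mathbb P\Big(|\theta_n-\theta_\star|\ge\gamma\sigma_1\exp(\varepsilon^{6/7}n)\ \text{ for all }n\ge\tfrac1{10\varepsilon}\Big)\ge0.9 .$$

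*Remarks.* The loss has condition number at most 10. It depends on $\gamma$ and $\beta$, and on the schedule only through its spatial scale. The product $\gamma L$ may tend to zero, so the tuning can be stable on every quadratic in the class. The divergence is visible within a tenth of the momentum's memory $1/\varepsilon$, and no annealing of the noise prevents it.

Here is a heuristic for the exponent. Put $h=\sqrt{\gamma L}$, so that one oscillation takes about $1/h$ steps, and tune its period to an integer. Add ripples of bounded curvature whose wavelength is one step. Each step then receives a velocity kick of size $h^2$, and the kicks sum to about $h^{3/2}$ per oscillation. The same total recurs until the noise shifts the iterates by one step length, which takes $h^2/\varepsilon$ steps. The amplitude thus performs a random walk with variance $h^7/\varepsilon$ per step. This overcomes the friction $\varepsilon$ when $h^{7/2}>\varepsilon$.

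The proof uses ripples at many scales to raise the amplitude by a power of $1/h$. After that, an asymmetry of the loss locks the phase of the oscillation and drives it to infinity.

## IV. The stationary phase below the threshold

For a constant noise level $\sigma>0$, define the temperature and the energy by
$$T=\frac{\gamma\sigma^2}{\varepsilon},\qquad\mathsf E_n=f(\theta_n)-f_\star+\frac{|\theta_{n+1}-\theta_n|^2}{2\gamma}.$$

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let Assumptions 1 and 2 hold with $\sigma_n=\sigma$, and let $R\ge\max\{2,p,\log(1/\varepsilon)\}$. Suppose that*
$$\varepsilon^2\le\gamma\mu,\qquad\gamma L\le R^{-C}\varepsilon^{4/7},\qquad\mathsf E_0\le RT .$$
*Then there is an event $\mathcal G$ of probability at least $1-1/R$ such that*
$$\mathbb E[\mathsf E_n\mathbf 1_{\mathcal G}]\le4(1-\varepsilon/4)^n\,\mathsf E_0+25\,pT\qquad\text{for all }n\le R/\varepsilon .$$

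*Remarks.* The first term is the transient phase and the second is the noise floor. The condition $\varepsilon^2\le\gamma\mu$ says that, up to a constant, no direction is overdamped. For $\varepsilon^2\le\gamma\mu\le\varepsilon^{4/7}$ and fixed $p$, the conditions on $\gamma L$ in Theorems 2 and 3 match up to powers of $\log(1/\varepsilon)$. The statement covers $R$ relaxation times and does not assert that an invariant law exists.

## V. Application: the best annealing schedule

The schedule in [2] lowers the learning rate whenever stationarity is reached. We keep $\gamma$ and $\beta$ fixed and lower the noise level in stages, so that the run stays near its current noise floor.

**Theorem 4.** *There is an absolute constant $C$ such that the following hold for every $\Delta_0>0$. All runs start at $\theta_0=\theta_1$ with $f(\theta_0)-f_\star\le\Delta_0$.*

*(a) Let $\kappa\ge C$ and $1\le n\le\kappa^{7/10}/\log^C\kappa$. For every $\gamma>0$, every $\beta\in[0,1)$ and every nonincreasing Gaussian noise schedule, there are a one-dimensional loss satisfying Assumption 1 and a starting point with*
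$$\mathbb P\big(f(\theta_n)-f_\star\ge\Delta_0/2\big)\ge1/2 .$$

*(b) Given $\mu,L,p,\Delta_0$, an integer $K\ge1$ and $\delta\in(0,1)$, there are $\gamma$, $\beta$, a nonincreasing schedule and*
$$n\le\kappa^{7/10}\,(2pK/\delta+\log\kappa)^C$$
*such that $\mathbb P\big(f(\theta_n)-f_\star\le2^{-K}\Delta_0\big)\ge1-\delta$ whenever Assumptions 1 and 2 hold.*

*Remarks.* Without noise, constant momentum does not improve on the order $\kappa$ in the worst case [8], [9]. Near the noise floor it does. Part (a) shows that no tuning and no nonincreasing schedule improves the exponent further. In particular, the exponent $1/2$ that the method attains on quadratics is out of reach.

## VI. Conclusion

For high momentum and Gaussian noise, the stationary phase of SGDM on smooth strongly convex losses ends at $\gamma L\approx(1-\beta)^{4/7}$. Above this level there may be no stationary phase for a diagnostic to detect.

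The results are asymptotic as $\beta\to1$, and the powers of the dimension and of the logarithms are not optimized. Theorem 3 needs a Gaussian component in the noise, and Theorem 2 needs a nonincreasing schedule. We do not know whether either restriction can be removed.

## VII. Proofs for Section II

Derivatives of Lipschitz maps are taken almost everywhere. If $Z$ has density $\nu$ on $\Omega$ and finite information $I$, its *score* is $S=(\nabla\nu/\nu)(Z)$. It satisfies
$$\mathbb E[\mathbf 1_\Omega\nabla\psi(Z)]=-\mathbb E[\mathbf 1_\Omega\psi(Z)S],\qquad\int|\nabla\nu|\le\sqrt I .$$
A bi-Lipschitz map with derivative $D$ and constant determinant transforms the score into $D^{-\top}S$.

Given the noise, one step of (2) is such a map, with determinant $\beta^p$ and derivative $\mathrm{Id}+O(h)$. Since $I$ is convex in $\nu$, running $O(1/h)$ steps multiplies it by at most a constant. The first two Gaussian vectors give $z_2$ a density, and each later step multiplies its supremum by at most $\beta^{-p}$. Hence, for arbitrary later noise levels,
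$$\text{the density of }z_n\text{ is at most }\beta^{-pn}(2\pi h\varepsilon\bar\sigma_1\bar\sigma_2)^{-p}\qquad(n\ge2).\tag{3}$$

**Proof of Proposition 1.** *Information in the velocity.* Write $\mathrm{Ent}(\nu)=-\int\nu\log\nu$. For $(j-1)N<k\le jN$, let $s_k$ be the $v$-component of the score of $z_k$ on $\Omega_{j-1}$, conditional on the field $g_k$.

Given $g_k$, the deterministic part of step $k$ changes the entropy by $\mathbb P(\Omega_{j-1})\,p\log\beta\ge-2p\varepsilon$. The Gaussian part adds at least $(\varepsilon/8)\mathbb E[\mathbf 1_{\Omega_{j-1}}|s_k|^2]$. This follows from de Bruijn's identity and the decrease of Fisher information along the heat flow. Averaging over $g_k$ can only increase the entropy.

At each block boundary, split the density into its parts inside and outside $\mathcal D$, and stop the outside part. Entropy is additive under this split. Starting at time $N$ and ending at time $JN$, we obtain $J$ pieces of total mass one.

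For each piece apply $\mathrm{Ent}(\nu)\le-\int\nu\log q+\int q$, with $q$ proportional to $(1+|z|)^{-2p-1}$ and $\int q=1/J$. Each piece was in $\mathcal D$ one block earlier, so their total entropy is at most $CpR$. By (3), the entropy at time $N$ is at least $-CpR$. Therefore
$$\sum_{j=2}^J\ \sum_{(j-1)N<k\le jN}\mathbb E[\mathbf 1_{\Omega_{j-1}}|s_k|^2]\le CpR/\varepsilon.\tag{4}$$

*Information in the position.* Fix a block, number its times $0,\dots,N$, and write $\Omega$ for its event. Choose bounded scalars with
$$a_0=b_0=0,\qquad a_{k+1}=a_k+hb_k,\qquad|b_{k+1}-b_k|\le Ch,$$
and with $(a_N,b_N)$ equal to $(1,0)$ or $(0,1)$. A quadratic polynomial in $k/N$ serves for $b_k$.

For a test function $\psi$ and a vector $e\in\mathbb R^p$, put
$$U_k(z)=\mathbb E[\psi(z_N)\mid z_k=z],\qquad d_k=\mathbb E[\mathbf 1_\Omega\nabla U_k(z_k)\cdot(a_ke,b_ke)].$$
The chain rule gives
$$d_k-d_{k-1}=\mathbb E[\mathbf 1_\Omega\nabla_vU_k(z_k)\cdot M_ke],\qquad M_k=(b_k-\beta b_{k-1})\mathrm{Id}+ha_kDg_k(x_k).$$
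We have $\|M_k\|\le Ch$, and $M_k$ does not depend on $v_k$. Integrating by parts in $v_k$, conditionally on $g_k$, and summing over $k$ yields
$$d_N=-\mathbb E\Big[\mathbf 1_\Omega\,\psi(z_N)\sum_ks_k\cdot M_ke\Big].$$
So each half of the score of $z_N$ is a conditional expectation of a sum $\sum_kM_k^\top s_k$. It follows that $I_j\le Ch^2N\sum_k\mathbb E[\mathbf 1_\Omega|s_k|^2]$, and (4) finishes the proof. ∎

## VIII. Proofs for Section III

Set
$$R=\log(1/\varepsilon),\quad\varrho=\lceil R^3\rceil,\quad X=\varrho^{-C_1},\quad k_0=\lceil\varrho^{-C_2}\varepsilon^{-2/7}\rceil,\quad h=\pi/k_0 .$$
The absolute constants $C_1$ and $C_2$ are chosen in Lemma 6. In this section $\lesssim$ and $\gtrsim$ hide factors $\varrho^C$ with $C$ independent of $C_1$ and $C_2$. Limits are taken as $\varepsilon\to0$. In particular $h^4\le\varepsilon\le\varrho^{-7C_2/2}h^{7/2}$.

### A. The loss

Let
$$\vartheta_-=\frac{\pi}{k_0-1/3},\qquad\vartheta_+=\frac{\pi}{2k_0+1/3},\qquad M=3k_0,\qquad D=\vartheta_-^2-\vartheta_+^2\sim\tfrac34h^2 .$$
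Let $V$ be the ripple constructed in Lemma 5. It is supported in $[X/4,X]$ and has $|V''|=o(1)$. With $\pm$ denoting the sign of $x$, define $F$ by $F(0)=0$ and
$$h^2F'(x)=(1+\beta-2\sqrt\beta\cos\vartheta_\pm)\,x+\sqrt\beta\,h^2V'(x).$$
Then $1/5\le F''\le2$, and the minimizer is $0$. For a reference noise level $\sigma_*>0$, put
$$u_*=\frac{\gamma\sigma_*}{h\sqrt\varepsilon},\qquad f(\theta)=\frac{h^2u_*^2}{\gamma}F(\theta/u_*).$$
The hypotheses of Theorem 2 give $\gamma\mu\le h^2/5$ and $2h^2\le\gamma L$, so $f$ satisfies Assumption 1. The variables $x_k=\theta_k/u_*$ follow (2) with $g_k=F'$ and $\bar\sigma_k=\sigma_k/\sigma_*$.

Identify a pair of positions $(x,x')$ with the point $z=(x,(x'-x)/h)$. Let $\Phi$ be the area-preserving map that acts on pairs by
$$(x,x')\mapsto\big(x',\ 2\cos(\vartheta_\pm)x'-x-h^2V'(x')\big),$$
where $\pm$ is the sign of $x'$. Let $Z_k$ be the point for the pair $(\sqrt\beta x_k,x_{k+1})$. It is the image of $z_k$ under a linear map close to the identity, and it satisfies exactly
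$$Z_k=\sqrt\beta\,\Phi(Z_{k-1})+(0,\bar\sigma_k\sqrt\varepsilon\,w_k).\tag{5}$$

**Radius and phase.** Write a nonzero pair as the values at $t=0,1$ of
$$t\mapsto r\,(h/\vartheta)\sin(\vartheta(t-s)).$$
Here $\vartheta=\vartheta_\pm$ according to the sign of $x'$, and $s$ is the upward zero adjacent to the arch containing $t=1$. We call $r\asymp|z|$ the *radius* and $s\bmod1$ the *phase*. Away from the ripple, $\Phi$ preserves both until the sign changes.

Suppose the pair straddles a zero at $t\in[0,1]$. Taylor expansion gives
$$|x|+|x'|=rh\Big[1-\vartheta^2\Big(\frac{B_2(t)}2+\frac1{12}\Big)+O(h^4)\Big],\qquad\frac{|x|}{|x|+|x'|}=t+\frac{\vartheta^2B_3(t)}3+O(h^4),$$
where $B_2(t)=t^2-t+\frac16$ and $B_3(t)=t^3-\frac32t^2+\frac12t$ are extended with period one. The left sides do not change when $\vartheta$ switches. The positive arch has length $\pi/\vartheta_+\equiv1/3\pmod1$, and the two arches together have length $M$. Hence the two crossings of one revolution change $(\log r,\ s\bmod1)$ by
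$$D\,\big(b(s),d(s)\big)+O(h^4),\qquad b(s)=\frac{B_2(s+\frac13)-B_2(s)}2,\quad d(s)=\frac{B_3(s)-B_3(s+\frac13)}3.\tag{6}$$

Both functions are Lipschitz. On $[0,2/3]$ they are $b=s/3-1/9$ and $d=-1/81+2s/9-s^2/3$. On $[2/3,1]$ we have $d<0$. Thus $\dot s=d(s)$ has exactly two equilibria, $s_\pm=1/3\pm\sqrt{2/27}$:

- $s_-\approx0.061$ repels, and $b(s_-)<-0.09$;
- $s_+\approx0.605$ attracts, and $b(s_+)>0.09$.

### B. The ripple

On the negative side put $\varphi=\vartheta_-s$. Then $(r,\varphi)$ are polar coordinates for a linear image of $z$, and that linear map is nearly an isometry. Let $\Sigma$ be the sector $\varphi\in[\pi/6,5\pi/6]$, $r\in[1/\varrho,h^{-0.9}]$. Define
$$\Psi=\Phi^M,\qquad A_0=h^{3/2}\sqrt X,\qquad A=A(r)=A_0+h^2r .$$
On $\Sigma$ we have $hr=o(X)$ and $A/h=o(X)$. Let $\zeta$ be a smooth even probability density rescaled to $[-\varrho^{-4},\varrho^{-4}]$.

**Lemma 5.** *There are a smooth $V$ supported in $[X/4,X]$, with $|V'|\le h^{3/4}$ and $|V''|=o(1)$, and a function $u(r,s)$ of period one in $s$, with the following properties. On $\Sigma$, the increments $\Delta r$ and $\Delta s$ produced by $\Psi$ satisfy*
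$$|u|\lesssim A,\qquad|\Delta r-u|+hr|\Delta s|\lesssim AX/r.\tag{7}$$
*The convolution $\bar u=u*\zeta$ in $s$ satisfies*
$$|\partial_r\bar u|\lesssim\frac{AX}{hr^2},\qquad\int_0^1\bar u^2\,ds\gtrsim A^2.\tag{8}$$

**Proof.** Fix a smooth $\psi$ supported in $[-1,1]$ with $\psi'=1$ on $[-1/2,1/2]$. Take independent uniform signs $\eta_{a,j}$ and set
$$V(x)=\varrho^{-3}\sqrt h\sum_a\ \sum_{j:\ ja/2\in[X/2,\,3X/4]}\eta_{a,j}\,a^{3/2}\,\psi(x/a-j/2).$$
Here $a$ ranges over the $O(R)$ powers of two in $[h\varrho^{-5},\sqrt{hX}]$. The claims about the support, $V'$ and $V''$ hold for every choice of signs. We show that (7) and (8) hold with positive probability.

*Step 1: first-order sums.* Write $\vartheta=\vartheta_+$, $\hat h=h^2/\sin\vartheta$ and $x^0(t)=r(h/\vartheta)\sin(\vartheta(t-s))$. Summing over the integers $l$ in the positive arch, define
$$P=-\hat h\sum_l\cos(\vartheta(l-s))V'(x^0(l)),\qquad Q=\hat h\sum_l\sin(\vartheta(l-s))V'(x^0(l)),$$
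$$\Xi_k=-\hat h\sum_{l<k}\sin(\vartheta(k-l))V'(x^0(l)).$$
Call the times with $0<x^0\le2X$ the *zone*. It consists of two passes, each of length $O(X/(hr))$. We claim that with probability $1-o(1)$,
$$|P|\le A_0,\qquad|Q|\le A_0X/r,\qquad|\Xi_k|\le A_0X/r\ \text{ for }k\text{ in the zone},\tag{9}$$
simultaneously for all $s$ and all $r\in[1/\varrho,h^{-0.9}]$.

Each of $P$, $rQ/X$ and $r\Xi_k/X$ has the form $\hat h\sum_lc(l)V'(x^0(l))$, where $|c|\le C$ and $|c'|\le Chr/X$ on the zone. One pass through one bump contributes its sign times $\varrho^{-3}\hat h\sqrt{ha}\,\tau$, with
$$\tau=\sum_lc(l)\,\psi'(x^0(l)/a-j/2).$$

If $a\le hr$, then $|\tau|\le C$, and $\tau\ne0$ for at most $CX/(hr)$ bumps. If $a>hr$, the sum differs from the corresponding integral by at most the total variation of the summand, which is $O(1)$. On the zone $|\dot x^0|\asymp hr$ and $|(c/\dot x^0)'|\le C/X$. Integration by parts therefore bounds the integral by $Ca^2/(Xhr)\le C\varrho$.

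In both cases $\sum_j\tau^2\le C\varrho^2X/a$. So the squared coefficients of all the signs sum to at most $CR\varrho^{-4}A_0^2$. Hoeffding's inequality gives (9) with a factor $1/2$ to spare, except with probability $e^{-\varrho}$, at each fixed $(r,s,k)$. The sums are $h^{-2}$-Lipschitz in $(r,s)$. A union bound over a grid of mesh $h^{10}$, using the slightly larger zone $x^0\le3X$, proves the claim.

*Step 2: the return map.* By variation of constants, the true deviation $x_k-x^0(k)$ is $\Xi_k$ with $V'(x^0(l))$ replaced by $V'(x_l)$. It is $O(h^{3/4})$ everywhere, so only times in the zone contribute. For two such times, $|\sin(\vartheta(k-l))|\le CX/r$. The largest deviation $e$ on the zone thus satisfies
$$e\le A_0X/r+C(X/r)^2e,\qquad\text{so}\qquad e\le2A_0X/r .$$

After the second pass the orbit is $x^0(k)+\tilde P\sin(\vartheta(k-s))+\tilde Q\cos(\vartheta(k-s))$, where $|\tilde P-P|+|\tilde Q-Q|\le CeX/r$. Hence the ripple changes $r$ by $(\vartheta/h)P+O(A_0X/r)$ and changes $s$ by $O(A_0X/(hr^2))$.

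The upward crossing moves the points of the zone by $O(h^2X)$, which changes $P$ by $O(h^2X^2/r)$. The phase shift from the ripple changes the radial effect of the downward crossing by $O(hA_0X/r)$. Together with (6), this proves (7) for
$$u=D\,r\,b(s)+(\vartheta/h)P(r,s).$$
Direct differentiation gives $\partial_r(rP)=\partial_sQ/\vartheta$. Convolving with $\zeta$ and using (9) gives the first bound in (8).

*Step 3: the lower bound.* Since $|\partial_s\bar u|\lesssim A$, it suffices to show $\sup_s|\bar u|\gtrsim A$ for every $r$. For $r\ge\varrho\sqrt{X/h}$ the term $Drb$ dominates, and the claim is immediate.

For smaller $r$ we have $A\lesssim A_0$. Choose the scale $a\in(hr/(2\varrho^3),\,hr/\varrho^3]$ and condition on the signs at all other scales. Consider the phases $s_i=i/\varrho^2$ for $1\le i\le\varrho$.

Measure a position by the time the sinusoid takes to reach it from zero. At phase $s_i$, the first pass visits times congruent to $-s_i$ and the second visits times congruent to $s_i+1/3$, modulo one. These $2\varrho$ residues are $\varrho^{-2}$ apart, while a bump of scale $a$ has width at most $3\varrho^{-3}$. So different phases and different passes involve disjoint sets of these bumps, even after convolution with $\zeta$.

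For each $i$, at least $cX/(hr)$ bumps are met by the first pass at a point with $|x^0/a-j/2|\le1/4$. There $\psi'=1$ throughout the smoothing window. Consequently the $\bar u(r,s_i)$ are conditionally independent, and each is a constant plus a Rademacher sum with standard deviation at least $c\varrho^{-9/2}A_0$.

By symmetry and the Paley–Zygmund inequality, each exceeds half that value in modulus with probability at least $3/32$. All $\varrho$ of them fail with probability at most $e^{-c\varrho}$. A union bound over the grid of radii completes the proof. ∎

### C. Leaving the noise floor

Fix this ripple, and let $m=\lfloor1/(R^3\varepsilon)\rfloor$.

**Lemma 6.** *Suppose that $\bar\sigma_k\in[1/2,1]$ for $k\le m/2$. Uniformly in the starting point, with probability $1-o(1)$ there is $k\le m/2$ with $|Z_k|>h^{-0.85}$.*

**Proof.** We build a bounded function whose mean keeps increasing as long as the law of $Z_k$ is smooth.

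*Step 1: a test function.* Let $0\le\omega(\varphi)\le1$ be smooth, supported in $[\pi/4,3\pi/4]$, and equal to one on $[\pi/3,2\pi/3]$. Let $\chi(r)$ be smooth, supported in $[2/\varrho,h^{-0.9}/2]$, and equal to $r/2$ on $[4/\varrho,h^{-0.9}/4]$. Take it nondecreasing below $4/\varrho$, with $|\chi'|\le C$. Define
$$G=\omega\chi\,\frac{\bar u*\zeta}{\int_0^1\bar u^2\,ds},\qquad\Theta=\omega\,\frac{(r\chi)'}r .$$
The fraction in $G$, multiplied by $u$, has mean one over each period in $s$. By Lemma 5,
$$|G|+|\partial_sG|\lesssim\frac rA,\qquad|\partial_rG|\lesssim\frac X{Ahr},\qquad|G\circ\Psi-G|\lesssim\frac X{hr}.\tag{10}$$
The homeomorphism $\Psi$ moves points of $\Sigma$ by $o(r)$, so $G\circ\Psi$ is also supported in $\Sigma$.

We claim that every subprobability density $\nu$ with information $I$ satisfies
$$\Big|\int(G\circ\Psi-G-\Theta)\,\nu\Big|\lesssim X\sqrt I.\tag{11}$$

Put $y=\log r$. Let $\bar\nu$ be the convolution of $\nu$ in $(y,s)$ with a product kernel. The kernel in $y$ is a smooth bump of width $h$. The kernel in $s$ is the indicator of a unit interval convolved with a smooth bump of unit width. Let $\mathcal N(z)$ be the average of $|\nabla\nu|$ over the ball of radius $Chr$ about $z$. Then $\int_\Sigma\mathcal N\le C\sqrt I$, and near $z$,
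$$|\partial_y\bar\nu|+h|\partial_y^2\bar\nu|+h^{-1}|\partial_s\bar\nu|\le Cr\mathcal N(z).$$

The smoothing moves mass by $O(hr)$. By the last bound in (10), replacing $\nu$ by $\bar\nu$ changes $\int(G\circ\Psi-G)\nu$ by $\lesssim X\sqrt I$. Since $\Psi$ preserves area,
$$\int(G\circ\Psi-G)\,\bar\nu=-\int(G\circ\Psi)(\bar\nu\circ\Psi-\bar\nu).$$
Taylor's formula and (7) give
$$\Big|\bar\nu\circ\Psi-\bar\nu-\frac ur\,\partial_y\bar\nu\Big|\lesssim\Big(\frac{AX}r+\frac{A^2}{hr}\Big)\mathcal N\lesssim\frac{AX}r\,\mathcal N .$$
Using (10) again, the integral equals $-\int(Gu/r)\,\partial_y\bar\nu$ up to an error $\lesssim X\sqrt I$.

The area element is a constant times $r^2\,dy\,d\varphi$, so we may move the convolution onto $rGu$. The unit interval averages its periodic factor exactly, and the result is $r\chi\omega$ up to an error $\lesssim hr^2$. That error contributes $\lesssim\int_\Sigma hr|\nabla\nu|\le X\sqrt I$. Integration by parts in $y$ turns the main term into $\int\Theta\nu$. This proves (11).

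*Step 2: a single iteration.* Put
$$\hat G=\frac1M\sum_{0\le i,k<M}G\circ\Phi^{i+k},\qquad\text{so that}\qquad\hat G\circ\Phi-\hat G=\frac1M\sum_{0\le i<M}(G\circ\Psi-G)\circ\Phi^i .$$
The maps $\Phi^k$ with $k\le2M$ are uniformly bi-Lipschitz. Hence (10) gives
$$\|\hat G\|_\infty\lesssim h^{-3},\qquad\|\nabla\hat G\|_\infty\lesssim h^{-7/2}X^{-1/2}.$$

Apart from the ripple, $\Phi$ is positively homogeneous. Thus $|\Phi(\sqrt\beta z)-\sqrt\beta\,\Phi(z)|\le Ch\varepsilon$, and so $|\Phi^k(\sqrt\beta z)-\sqrt\beta\,\Phi^k(z)|\le C\varepsilon$ for $k\le2M$. Also $|r\partial_rG|\lesssim1/(hA_0)$. It follows that the dilation in (5) changes $\hat G$ by $\lesssim\varepsilon h^{-7/2}X^{-1/2}$.

By the heat equation and one integration by parts, the Gaussian term in (5) changes the mean of $\hat G$ by at most $\varepsilon\|\nabla\hat G\|_\infty\sqrt I$. Here $I$ is the information just before the noise is added.

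If $20/\varrho\le|z|\le h^{-0.88}$, the first $M$ images of $z$ under $\Phi$ are within $O(h^{3/4})$ of a full revolution without ripple. Hence $M^{-1}\sum_i\Theta(\Phi^iz)\ge1/10$. Moreover $|\Theta|\le C$. The mass of $\{|z|<20/\varrho\}$ is at most $C\sqrt I/\varrho$, because the marginal density of $x$ is at most $\int|\nabla\nu|$.

*Step 3: summation.* Apply Proposition 1 with $\mathcal D$ corresponding to $|Z|\le h^{-0.85}$. Let $j\ge2$ and $jN\le k<(j+1)N$. On $\Omega_{j-1}$, the event $|Z_k|>h^{-0.88}$ has probability $o(1)$. Applying (11) to each $\Phi^i(Z_k)$ gives
$$\mathbb E\big[\mathbf 1_{\Omega_{j-1}}(\hat G(Z_{k+1})-\hat G(Z_k))\big]\ge\frac{\mathbb P(\Omega_{j-1})}{10}-o(1)-\Big(\frac C\varrho+\varrho^CX+\frac{\varrho^C\varepsilon}{h^{7/2}\sqrt X}\Big)(1+\sqrt{I_j}).$$
Choose $C_1$, and then $C_2$, so that the first parenthesis on the right is at most $C/\varrho$.

Average over the blocks in the first $m/2$ steps. The events $\Omega_j$ decrease, so the left side telescopes, and its average is at most $C\|\hat G\|_\infty/m=o(1)$. By Proposition 1, the average of $\sqrt{I_j}$ is at most $CR^2=o(\varrho)$. Therefore the probability of remaining in $\mathcal D$ is $o(1)$. ∎

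### D. Escape to infinity

Put $r_*=h^{-0.8}$. Call a time $n$ *good* if $Z_n$ has radius $r_n\ge r_*$ and its phase is at distance at least $0.03$ from $s_-$.

**Lemma 7.** *Let $V'$ be supported in $[0,1]$ with $|V'|\le h^{3/4}$, and let $\bar\sigma_k\le1$ for $k>n_0$. With probability $1-o(1)$, both of the following hold.*

*(i) If there is a first good time $n$ in $[n_0,1/\varepsilon]$, then $|x_k|\ge ch\,r_*e^{ch^3(k-n)}$ for all $k\ge n+Ch^{-3}$.*

*(ii) If $[n,k]\subset[n_0,1/\varepsilon]$ contains no good time, then $r_k\le C\max\{r_*,\ r_ne^{-ch^3(k-n)}\}$.*

**Proof.** An *epoch* is a stretch of $C_*h^{-3}$ steps, where $C_*$ is an absolute constant chosen below. Consider an epoch starting at radius $r\ge r_*$. We claim that $(\log r,s)$ stays within $o(1)$ of the solution of
$$\dot y=b(s),\qquad\dot s=d(s),\tag{12}$$
run for time $D$ per revolution, except with probability $\exp(-h^{-0.05}(r/r_*)^2)$.

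Stop the process if its radius changes by more than a large constant factor. Besides the crossings (6), there are three perturbations.

- The dilations preserve the phase and change $\log r$ by $O(\varepsilon h^{-3})=o(1)$ in total.
- The ripple acts on $O(1+1/(hr))$ steps per revolution. Each changes $v$ by at most $h^{7/4}$ at a position $|x|\le1$. This changes $\log r$ by $O(h^{7/4}/r)$ and $s$ by $O(h^{3/4}/r^2)$. Both totals are $O(h^{2.15})=o(D)$ per revolution.
- The noise has a first-order effect that is a martingale with conditionally Gaussian increments. Its total conditional variance is at most $C\varepsilon h^{-5}/r^2\le Ch^{0.1}(r_*/r)^2$. Outside an event of the stated probability, its partial sums are at most $h^{0.02}$ and all $|w_k|\le h^{-0.03}r/r_*$. The second-order terms then sum to $O(h)$.

Gronwall's inequality proves the claim and shows that the stopping does not occur.

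Choose $C_*$ so that any solution of (12) starting at distance at least $0.03$ from $s_-$ ends the epoch within $0.005$ of $s_+$, with $y$ increased by at least 2. After a good time, successive epochs then multiply the radius by at least $e$, and the failure probabilities sum to $o(1)$. After the first epoch the phase stays within $0.02$ of $s_+$. Both zeros of each revolution are then at least $0.03$ from the integers, so $|x_k|\ge chr_k$. This proves (i).

For (ii), a union bound gives the claim for every epoch that starts before $1/\varepsilon$ at radius at least $r_*$. It also gives $|w_k|\le h^{-0.03}$ up to that time. While the radius is at least $r_*$ and no time is good, the phase is within $0.03$ of $s_-$, where $b\le-0.08$. The radius therefore decays at the stated rate. It cannot jump far above $r_*$ in a single step, so (ii) follows. ∎

**Proof of Theorem 2.** Let $n_i=2+im$. Let $i$ be the first index for which
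$$\sigma_{n_i}\le h^{10}\sigma_1\qquad\text{or}\qquad\sigma_{n_{i+1}}\ge\sigma_{n_i}/2 .$$
Before this index the noise level halves each time. So $i\le CR$ and $n_{i+1}=o(1/\varepsilon)$. Construct $f$ with $\sigma_*=\max\{\sigma_{n_i},h^{10}\sigma_1\}$.

We use Lemma 7 at two levels. The first is $\sigma_*$, from time $n_i-1$. The second is $\sigma_1$, from time zero. In the units of $\sigma_1$ the ripple only shrinks, so the lemma still applies.

It suffices to show that, with probability $1-o(1)$, a good time occurs by $n_{i+1}$ at one of these levels. Indeed, $u_*\ge\gamma\sigma_1h^{10}$ and $h^3/\varepsilon^{6/7}\to\infty$, so part (i) then gives the stated bound for all $n\ge1/(10\varepsilon)$.

Suppose first that $\sigma_2\le h^{10}\sigma_1$, so that $i=0$. Then $Z_1=(0,h^{-10}\sqrt\varepsilon\,w_1)$ has phase $0$ or $2/3$. Its radius exceeds $r_*$ with probability $1-o(1)$, so time 1 is good.

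Now suppose that $\sigma_2>h^{10}\sigma_1$, and that no good time occurs by $n_{i+1}$. Part (ii) at level $\sigma_1$ bounds the radius at time $n_i$ by $Ch^{-10}r_*$, in the units of $\sigma_*$. Since $h^3m\ge h^{-1/4}$, part (ii) at level $\sigma_*$ then gives
$$|Z_k|\le Ch^{-0.8}\qquad\text{for }n_i+m/4\le k\le n_{i+1}.\tag{13}$$
There are two cases.

- If $\sigma_{n_i}>h^{10}\sigma_1$, then $\bar\sigma_k\in[1/2,1]$ on this interval. By Lemma 6 and the Markov property, (13) has probability $o(1)$.
- Otherwise $\bar\sigma_1=h^{-10}$ and $\bar\sigma_2\ge1$. By (3), the probability of (13) is at most $Ch^{-1.6}h^{10}/(h\varepsilon)=o(1)$. ∎

## IX. Proofs for Section IV

In this section $\lesssim$ hides factors $R^C$, where $C$ does not depend on the constant in Theorem 3. Put
$$h^2=\max\{\gamma L,\varepsilon\},\qquad x=\frac{h(\theta-\theta_\star)}{\sqrt{\gamma T}},\qquad F(x)=\frac{f(\theta)-f_\star}T,\qquad\alpha=\frac\varepsilon h .$$
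Then (2) holds with $\bar\sigma_n=1$ and $\mathbb E g_n=\nabla F$. The function $F$ is 1-smooth and $\alpha^2$-strongly convex. Also $\mathsf E_n=T\,E(z_n)$, where $E=F(x)+|v|^2/2$.

The hypotheses give $\varepsilon^{10/7}\le R^{-C}$, and hence
$$h^{3/2}\le h^{7/2}/\varepsilon\le R^{-C/2},\tag{14}$$
with the constant $C$ of the theorem. Here $\Phi$ denotes the step without friction or noise: $x'=x+hv$ and $v'=v-h\nabla F(x')$.

### A. A modified energy

Let $\mathsf P_t$ denote convolution with $N(0,tI_p)$. Put $F_1=(\mathrm{Id}-\mathsf P_{h^2})^2F$ and $F_0=F-F_1$. Smoothness of $F$ gives
$$|F_1|\le ph^2,\qquad|\nabla F_1|\le2h\sqrt p,\qquad\|\nabla^2F_0\|\le2 .$$
The partial derivatives of $F_0$ of order $k=3,4,5$ are $O(h^{2-k})$.

By the heat equation, $F_1$ is the Laplacian of
$$\phi=-\frac12\int_0^{h^2}\mathsf P_t(\mathrm{Id}-\mathsf P_{h^2})F\,dt .$$
This function satisfies $|\nabla\phi|\le h^3\sqrt p$ and $\|\nabla^2\phi\|\le h^2$, and it has bounded third derivatives. Define
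$$H=\frac{|v|^2}2+F_0(x)+\frac h2\langle\nabla F(x),v\rangle+\frac{h^2}{12}\Big(\nabla^2F_0(x)[v,v]+|\nabla F_0(x)|^2\Big),\qquad W=H\circ\Phi-H .$$
Call a function *tame* if its modulus is $\lesssim(1+E)^C$.

**Lemma 8.** *The function $W/h^2$ is tame. Moreover, $W$ is a sum of $\lesssim1$ terms of the following kinds, possibly averaged over $s\in[0,1]$ with bounded weights:*

*(a) $h^4$ times a tame function;*

*(b) $h^4$ times the divergence of a tame vector field;*

*(c) $h^3\,\partial_i\partial_j\psi(x+shv)\,Q(v)$, where $Q$ is a monomial of degree at most five, $|\psi|\le h$, $|\nabla\psi|\le1$, and $\nabla\psi$ is Lipschitz.*

**Proof.** The first three terms of $H$ have increment
$$F_0(x')-F_0(x)-\frac h2\langle\nabla F_0(x)+\nabla F_0(x'),v\rangle-\frac h2\langle\nabla F_1(x)+\nabla F_1(x'),v\rangle .$$
This is $h^2$ times a tame function, and so are the remaining terms of $H$. The part involving $F_1$ is of kind (c), with $\psi$ proportional to $\partial_j\phi/h^2$.

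By the Euler–Maclaurin formula, the part involving $F_0$ equals
$$-\frac{h^2}{12}\big(\nabla^2F_0(x')-\nabla^2F_0(x)\big)[v,v]+h^5\int_0^1\frac{s^2(1-s)^2}{24}\,\nabla^5F_0(x+shv)[v^{\otimes5}]\,ds .$$
The integral is of kind (c), with $\psi$ proportional to $h^2$ times a third derivative of $F_0$.

Let $\Gamma=|\nabla F_0|^2/2$. Adding the increment of $\frac{h^2}{12}\nabla^2F_0[v,v]$ to the first term leaves
$$\frac{h^2}{12}\nabla^2F_0(x')\big([v',v']-[v,v]\big)=-\frac{h^3}6\langle\nabla\Gamma(x'),v\rangle+\text{a term of kind (a)}.$$
Adding the increment of $h^2\Gamma/6$ turns the displayed main term into
$$-\frac{h^4}6\int_0^1s\,\nabla^2\Gamma(x+shv)[v,v]\,ds .$$
This is of kind (b), with vector field $v\langle\nabla\Gamma(x+shv),v\rangle$ in the $x$ variables. ∎

Set $\mathcal E=H+\frac\alpha2\langle x,v\rangle+1$. We have $|\alpha\langle x,v\rangle|\le E$ and $|H-E|\le ChE+Cph^2$. Hence
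$$0.45E\le\mathcal E\le1.55E+2 .$$

The function $H$ is quadratic in $v$, and $\nabla_vH(\Phi z)=v+O(h\sqrt E)$. So friction and noise change its conditional mean by at most $-\varepsilon|v|^2+C\varepsilon hE+1.1\,\varepsilon p$. By strong convexity, the cross term has conditional mean increment
$$\frac\varepsilon2\big(|v|^2-\alpha\langle x',v\rangle-\langle x',\nabla F(x')\rangle\big)\le\frac\varepsilon2\Big(\frac32|v|^2-F(x')\Big).$$
Since $F(x')=F(x)+O(hE)$, adding these bounds gives
$$\mathbb E[\mathcal E(z_{n+1})\mid z_n]\le(1-\varepsilon/4)\,\mathcal E(z_n)+2\varepsilon p+W(z_n).\tag{15}$$

Use Proposition 1 with $\mathcal D=\{\mathcal E\le6R^3\}$. On $\Omega_{j-1}$, for $(j-1)N\le k\le(j+1)N$, tame functions of $z_k$ have $L^q$ norms at most $(Rq)^C$. This holds because $|v|+|\nabla F(x)|$ grows in one step by at most a factor $1+Ch$ plus $Ch(\sqrt p+|w_k|)$.

### B. Cancellation within a block

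**Lemma 9.** *For $j\ge2$ and $n\le N$,*
$$\Big|\mathbb E\Big[\mathbf 1_{\Omega_{j-1}}\sum_{0\le k<n}W(z_{jN+k})\Big]\Big|\lesssim h^{5/2}(1+I_j).$$

**Proof.** Restart time at $jN$ and write $I=I_j$. All expectations are restricted to $\Omega_{j-1}$. Let $S$ be the score of $z_0$ and let $D_k=\partial z_k/\partial z_0$. Given the noise in the block, $z_k$ has score $S_k=D_k^{-\top}S$.

Terms of kinds (a) and (b) contribute $\lesssim h^3(1+\sqrt I)$, using one integration by parts for (b). Fix a term of kind (c), and put
$$y_k=x_k+shv_k,\qquad q_k=\nabla\psi(y_k),\qquad t_k=kh .$$
For an interval $\mathcal I\subset[0,N)$, write $Y_{\mathcal I}=h\sum_{k\in\mathcal I}q_k$. Let $\mathcal M=\max_{\mathcal I}\mathbb E|Y_{\mathcal I}|^2$.

*Step 1: $\mathcal M\lesssim h(1+\sqrt I)$.* Perturb $z_l$ in the direction $(-she,e)$, which leaves $y_l$ fixed. Let $J_{kl}e$ be the resulting derivative of $y_k$ for $k>l$. The vector field $(-shq_l,q_l)$ is divergence free as a function of $z_l$. Integration by parts therefore gives
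$$|\mathbb E\langle q_k,J_{kl}q_l\rangle|\le C\,\mathbb E[|\psi(y_k)|\,|S_l|]\le Ch\sqrt I.\tag{16}$$

Let $\hat J$ be the same derivative computed with $s=0$ and $\beta=1$ in the linearized recursion. The two velocity derivatives differ by $O(h+\varepsilon N)=O(h)$, so $\|J_{kl}-\hat J_{kl}\|\le Ch(t_k-t_l)$.

Regard $\hat J$ as a lower triangular block matrix. Put $J^0_{kl}=(t_k-t_l)_+\mathrm{Id}$ and $B=\mathrm{diag}(hDg_k(x_k))$. Then $\hat J=J^0-J^0B\hat J$, and so
$$\hat J=J^0+J^0\mathcal TJ^0,\qquad\mathcal T=-B+BJ^0B-\cdots .$$
The entries of $J^0$ have norm at most $1/4$, and those of $B$ at most $2h$. Hence there are deterministic bounds $\|\mathcal T_{ii'}\|\le\tau_{ii'}$ with $\sum_{i\ge i'}\tau_{ii'}\le1$. We obtain
$$\frac{J_{kl}}{t_k-t_l}=\mathrm{Id}+\sum_{i\ge i'}\Lambda_{t_i-t_{i'}}\big((t_k-t_i)_+,\,(t_{i'}-t_l)_+\big)\,\mathcal T_{ii'}+O(h),\qquad\Lambda_t(a,a')=\frac{aa'}{a+a'+t}.$$

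The kernel $\Lambda_t$ vanishes on the axes, and
$$\partial_a\partial_{a'}\Lambda_t=\frac{2aa'+t(a+a'+t)}{(a+a'+t)^3}\ge0 .$$
On $[0,1/4]^2$ it is therefore a mixture of products $\mathbf 1\{a>u\}\mathbf 1\{a'>u'\}$, of total mass at most $1/8$.

Pair the displayed identity with $h^2q_k$ and $q_l$, and sum over $l<k$ in $\mathcal I$. Each such product contributes $\langle Y_{\mathcal I'},\mathcal T_{ii'}Y_{\mathcal I''}\rangle$ for two deterministic intervals. So the term involving $\mathcal T$ has expectation at most $\mathcal M/8$ in modulus. By (16), the left side has expectation $O(h\sqrt I\log N)$. Adding the diagonal terms gives
$$\mathcal M\le Ch(1+\sqrt I\log N)+\mathcal M/4,$$
which proves Step 1.

*Step 2.* Write the term of kind (c) as $h^3\partial_i\partial_{i'}\psi(y_k)Q(v_k)$. Integration by parts in the $i$th position coordinate gives
$$\mathbb E\Big[h\sum_{k<n}\partial_i\partial_{i'}\psi(y_k)Q(v_k)\Big]=-\mathbb E\Big[S\cdot\sum_{k<n}h\,(q_k)_{i'}\,c_k\Big],\qquad c_k=Q(v_k)D_k^{-1}(e_i,0).$$
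Since $\sqrt\varepsilon\le h$, both $c_k$ and $(c_k-c_{k-1})/h$ have $L^q$ norms at most $(Rq)^C$.

Let $\Upsilon$ be any of these vectors. Since $|Y_{\mathcal I}|\le1$ and $h^{-1/R}\le e$, Hölder's inequality gives
$$\mathbb E[|Y_{\mathcal I}|^2|\Upsilon|^2]\lesssim\mathcal M^{1-1/R}\lesssim h(1+\sqrt I).$$
Summation by parts in $k$ and the Cauchy–Schwarz inequality now bound the expectation in Step 2 by $\lesssim h^{1/2}(1+I)$. Multiplying by $h^2$ proves the lemma. ∎

**Proof of Theorem 3.** Let $\tau$ be the first multiple of $N$ at which $z_\tau\notin\mathcal D$, and put $W_k=\mathbb E[W(z_k);\tau>k]$. In block $j$ the event $\{\tau>k\}$ is $\Omega_j$.

Replace $\Omega_j$ by $\Omega_{j-1}$, and discard the first two blocks. The differences $\Omega_{j-1}\setminus\Omega_j$ are disjoint, and $W/h^2$ is tame. Hölder's inequality with exponent $R$ shows that the total change is $\lesssim h^2N\le h$.

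Lemma 9 and Proposition 1 then give
$$\Big|\sum_{k<n}W_k\Big|\lesssim h+h^{7/2}/\varepsilon\qquad\text{for all }n\le R/\varepsilon .$$
By (14), these sums are at most $1/2$ in modulus once the constant in the theorem is large enough.

Summing (15) gives $\mathbb E\,\mathcal E(z_{n\wedge\tau})\le6R^2$. Hence $\mathcal G=\{\tau>R/\varepsilon\}$ has probability at least $1-1/R$. Iterating (15) on $\{\tau>n\}$, and summing the terms $W_k$ by parts, gives
$$\mathbb E[\mathcal E(z_n);\tau>n]\le(1-\varepsilon/4)^n\mathcal E(z_0)+8p+1 .$$
The comparison $0.45E\le\mathcal E\le1.55E+2$ finishes the proof. ∎

## X. Proofs for Section V

**Proof of Theorem 4(a).** First take $f(\theta)=\lambda\theta^2/2$ with $\lambda\in[\mu,L]$ and $f(\theta_0)=\Delta_0$. Put $m_k=\mathbb E\theta_k/\theta_0$, so that
$$m_0=m_1=1,\qquad m_{k+1}=(1+\beta-\gamma\lambda)m_k-\beta m_{k-1}.$$
The noise is symmetric, so we are done if $|m_n|\ge3/4$ for some $\lambda$. This happens in three cases.

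1. Suppose $\gamma L\ge4$. With $\lambda=L$, the sequence $|m_k|$ is nondecreasing.
2. Suppose $\gamma\mu n\min\{n,1/\varepsilon\}\le1/4$. With $\lambda=\mu$, each step lowers $m_k$ by at most $\gamma\mu\min\{n,1/\varepsilon\}$.
3. Suppose neither holds and $\varepsilon n\le1/10$. Then $5\varepsilon\le1/(2n)<\sqrt{\gamma\mu}<2/\sqrt\kappa$. The characteristic roots are $\sqrt\beta e^{\pm i\vartheta}$, where $4\sqrt\beta\sin^2(\vartheta/2)=\gamma\lambda-(1-\sqrt\beta)^2$. As $\lambda$ ranges over $[\mu,100\mu]$, the angle $\vartheta$ covers an interval of length at least $7\sqrt{\gamma\mu}>\pi/(n-1)$. For some $\lambda$ we therefore have $(n-1)\vartheta\in\pi\mathbb Z$, and then $|m_n|=\beta^{(n-1)/2}\ge0.9$.

In the remaining case $\gamma L<4$, $n>1/(10\varepsilon)$ and $\gamma\mu>\varepsilon/(4n)$. These imply
$$\frac{\kappa^{-7/10}}{10}<\varepsilon<16\kappa^{-3/10},\qquad\gamma\mu<\frac4\kappa\le\varepsilon^{4/7},\qquad\frac{\gamma L}{\varepsilon^{4/7}}\ge\frac{c\,\kappa}{n^{10/7}} .$$
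So the parameter conditions of Theorem 2 hold when $C$ is large. Take $h$ from Section VIII and put $\rho=\sqrt{\gamma\Delta_0}/h$. The losses constructed there satisfy $h^2/(5\gamma)\le f''\le2h^2/\gamma$.

If $\gamma\sigma_1>h^{10}\rho$, start at the minimizer and apply Theorem 2.

Otherwise, choose $\sigma_*$ so that $u_*=h\rho$, and start at $\theta_0=\theta_1=-\rho$. The initial gap is at most $\Delta_0$, and all $\bar\sigma_k\le1$. The initial radius is $(1+o(1))/h$, and the initial phase is $1/3+k_0/2+o(1)$ modulo one. Thus time zero is good, and Lemma 7(i) applies.

In both cases $|\theta_n|\ge10\rho$ with probability at least $0.9$, and then $f(\theta_n)-f_\star\ge\Delta_0$. ∎

**Proof of Theorem 4(b).** Let $C_0$ be the constant of Theorem 3. Take $R=C(pK/\delta+\log\kappa)$ with $C$ large, and set
$$\varepsilon=R^{-C_0}\kappa^{-7/10},\qquad\gamma=\varepsilon^2/\mu .$$
Then $\log(1/\varepsilon)\le R$ and $\gamma L=\kappa\varepsilon^2\le R^{-C_0}\varepsilon^{4/7}$.

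For $i=0,\dots,K-1$, run $\lceil4\log(R)/\varepsilon\rceil$ steps at the noise level whose temperature is $T_i=2^{-i}\Delta_0/R$. Suppose a stage starts with energy at most $RT_i$. Theorem 3 and Markov's inequality show that it ends with energy at most $RT_i/2=RT_{i+1}$, except with probability
$$\frac1R+\frac{2(4+25p)}R\le\frac\delta K .$$
The first stage starts with energy at most $\Delta_0=RT_0$. A union bound over the stages gives the accuracy claim. The total number of steps is $K\lceil4\log(R)/\varepsilon\rceil$, which is within the stated bound. ∎
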